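\documentclass{llncs}

\usepackage{amsmath,amssymb}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\R{{\mathcal R}}
\def\PP{{\mathcal P}}
\newcommand{\pop}{\operatorname{pop}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\stab}{\operatorname{stab}}
\newcommand{\vote}{\operatorname{vote}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\ds}{\operatorname{ds}}

\begin{document}
\pagestyle{plain}
\title{Counting Popular Matchings in Marriage and Assignment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the approximate counting of \textit{popular matchings}, the
matchings that lose no majority vote to another matching. Motivated by their
resemblance to stable matchings, Acharyya, Chakraborty and Jha gave an FPRAS
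for house allocation with ties, where only one side votes. We compare popular
and stable matchings in the model where both are defined: $n$ men and $n$
women rank their acceptable partners strictly, and everybody votes. \\

We first take the lists to be complete. Any linear function can then be
optimized over the popular matchings in polynomial time. We prove that, for
some $\varepsilon>0$, it is nevertheless NP-hard to approximate their number
within a factor $2^{\varepsilon n}$, even if there is exactly one stable
matching. This is optimal up to the value of $\varepsilon$, and it also holds
for lists of length at most three. In the other direction, from an instance
with complete lists and $p$ popular matchings we construct, in polynomial
time, an instance with between $p$ and $p^2$ stable matchings. \\

For incomplete lists of unbounded length, we prove that it is NP-hard to
distinguish at most $2^{n^{\delta}}$ popular matchings from at least
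$2^{n^{1-\delta}}$, for every fixed $0<\delta<1/2$. We obtain the same gap in
house allocation with strict lists when only perfect matchings compete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \textit{marriage instance} is a bipartite graph $G=(\A\cup\B,E)$ on a set
$\A$ of \textit{men} and a set $\B$ of \textit{women}, in which every vertex
orders its neighbours strictly. This order is the \textit{preference list} of
the vertex. Let $n=\max\{|\A|,|\B|\}$, and let $M(u)$ denote the partner of
$u$ in a matching $M$. A vertex \textit{prefers} $M$ to a matching $N$ if it
has a better partner in $M$, where any partner is better than none. Write
$\Delta(M,N)$ for the number of vertices that prefer $M$ to $N$ minus the
number that prefer $N$ to $M$. The matching $M$ is \textit{popular} if
$\Delta(N,M)\le 0$ for every matching $N$. A popular matching $M$ is
\textit{dominant} if $\Delta(N,M)<0$ whenever $|N|>|M|$. A matching is
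\textit{stable} if no man and woman prefer each other to their partners. The
numbers of popular, dominant and stable matchings are denoted by $\pop(G)$,
$\dom(G)$ and $\stab(G)$.

Stable matchings always exist \cite{GS62}, and G\"ardenfors \cite{Gar75}
showed that they are popular. Popular matchings can be larger than stable
ones, and a largest one can be found efficiently \cite{HK13,Kav14}. Cseh and
Kavitha \cite{CK18} proved that the dominant matchings of $G$ are the images,
under a linear map, of the stable matchings of an instance about twice as
large. Popularity has also been studied in \textit{house allocation}, where
one side consists of houses, which have no preferences and do not vote
\cite{AIKM07}.

In house allocation the counting problem is well understood. McDermid and
Irving \cite{MI11} solve it in linear time for strict lists. With ties it is
\#P-hard \cite{Nas13}, and Acharyya, Chakraborty and Jha \cite{ACJ13} give a
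fully polynomial randomized approximation scheme (FPRAS). They also prove
\#P-hardness when houses have capacities. In that case the characterization
in \cite{MS06} presents the popular matchings as the common bases of two
matroids, for which an FPRAS is now known \cite{CL26,OAI26}. Counting stable
matchings is \#P-complete \cite{IL86}. Approximating their number is
equivalent to \#BIS, the problem of approximately counting independent sets
in bipartite graphs \cite{CGM12,DGGJ04}. Liu and Yin \cite{LY26} recently
gave a subexponential algorithm for \#BIS.

The study in \cite{ACJ13} was motivated by the structural resemblance between
popular and stable matchings. We ask how far this resemblance goes for
counting. The theorem of Cseh and Kavitha suggests that the two counting
problems should be equivalent, at least when every popular matching is
dominant. We show that in this case counting stable matchings does determine
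the number of popular matchings up to a square, but that a finer estimate is
NP-hard. For general instances even the logarithm of the number is hard to
approximate. The variants that we consider, and our results for each, are as
follows. All lists are strict.

\medskip\noindent
\textbf{Marriage problem with Complete lists (MC)}
Here $G$ is the complete bipartite graph with $n$ vertices on each side.
Every popular matching is perfect, and hence dominant. So a popular matching
of maximum weight, or one with prescribed forced and forbidden edges, can be
found in polynomial time \cite{CK18}. Our main result
(Theorem~\ref{thm:main}) is that, for some $\varepsilon>0$, it is NP-hard to
approximate $\pop(G)$ within a factor $2^{\varepsilon n}$, even when
$\stab(G)=1$. Approximately uniform sampling is hard as well. In MC, a
perfect matching is popular as soon as it loses to no perfect matching. The
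theorem therefore also covers dominant matchings, largest popular matchings,
and matchings that are popular among the maximum matchings. Our hardness
result for $\pop(G)$ holds equally for lists of length at most three.

We complement this with a polynomial-time construction of an instance $G^*$
such that $\pop(G)\le\stab(G^*)\le\pop(G)^2$ (Theorem~\ref{thm:square}). The
construction applies to the dominant matchings of any marriage instance.
Combined with \cite{LY26}, Theorem~\ref{thm:main} also separates the two
counting problems in MC. The number $\stab(G)$ can be approximated in time
$\exp(\widetilde O(n^{2/3}))$. Under the randomized exponential time
hypothesis, $\pop(G)$ cannot be approximated in time $\exp(n^{1-\delta})$ for
any $\delta>0$ (Corollary~\ref{cor:separation}).

\medskip\noindent
\textbf{Marriage problem with Incomplete lists (MI)}
Here $G$ is any bipartite graph. Faenza, Kavitha, Powers and Zhang
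\cite{FKPZ19} proved that it is NP-complete to decide whether some popular
matching contains two given edges; see also \cite{CFKP22}. They also showed
that, for nonnegative weights, the maximum weight of a popular matching can
be approximated within a factor $2$, and no better unless
$\mathrm{P}=\mathrm{NP}$. Some hardness of counting is therefore to be
expected in MI, and the point of our result is the size of the gap. For every
fixed $0<\delta<1/2$, it is NP-hard to distinguish
$\pop(G)\le 2^{n^\delta}$ from $\pop(G)\ge 2^{n^{1-\delta}}$
(Theorem~\ref{thm:incomplete}). In MC, by contrast, $\log\pop(G)$ can be
approximated within a factor $O(\log n)$ in polynomial time
(Corollary~\ref{cor:log}).

\medskip\noindent
\textbf{Popular Assignment problem (PA)}
This is house allocation with $n$ agents and $n$ houses in which only perfect
matchings compete. It was introduced by Kavitha, Kir\'aly, Matuschke,
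Schlotter and Schmidt-Kraepelin \cite{KKMSS22}. They find a popular
assignment in polynomial time if one exists, and show that finding a cheapest
one is NP-hard. We prove that both of the above gaps hold for counting
popular assignments (Theorem~\ref{thm:assignment}). This should be compared
with the linear-time algorithm of \cite{MI11}, which applies to the same
preference lists when all matchings compete.

\medskip\noindent
\textbf{Remark:}
The map of Cseh and Kavitha is many-to-one, and its fibres have different
sizes. A similar obstacle is noted in \cite{ACJ13} for the cloning of houses.
Both of our results on MC concern these fibres. The hardness comes from a
gadget with four men and four women in which one matching has two preimages.
Counting that matching only once creates an antiferromagnetic interaction,
after which we use the standard reduction from maximum cut \cite{JS93}. For
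general 0/1 polytopes, the hardness of approximate counting in the presence
of efficient optimization has been studied by Guo and Jerrum
\cite{GJ23,GJ26}.

\section{Counting in Marriage problem with Complete lists}
\label{sec:MC}

We begin with a characterization of popular matchings that is valid in every
marriage instance. It is the dual certificate of Kavitha, Mestre and Nasre
\cite{KMN11}, rescaled to agree with the levels of \cite{Kav14,CK18}. We
include the short proof.

Fix a matching $M$. For a neighbour $v$ of $u$, let $\vote_u(v)$ be $0$ if
$v=M(u)$, $+1$ if $u$ is unmatched or prefers $v$ to $M(u)$, and $-1$
otherwise. Edges are written with the man first. The \textit{weight} of an
edge $(a,b)$ is
\[
 w_M(a,b)=\tfrac12\bigl(\vote_a(b)+\vote_b(a)\bigr)\in\{-1,0,1\}.
\]
Thus $M$ is stable exactly when no edge has weight $1$. Put $\lambda_u=-1$ if
$u$ is matched in $M$, and $\lambda_u=0$ otherwise. For every matching $N$,
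\begin{equation}
\label{eq:delta}
 \Delta(N,M)=\sum_{e\in N}2w_M(e)+\sum_{u\text{ unmatched in }N}\lambda_u .
\end{equation}

\begin{definition}
A \textbf{level function} for $M$ is a map $\ell:\A\cup\B\to[0,1]$ such that
\begin{enumerate}
\item $\ell(a)=\ell(b)$ for $(a,b)\in M$, and $\ell(u)=1/2$ for every
      unmatched vertex $u$;
\item $\ell(b)-\ell(a)\ge w_M(a,b)$ for every edge $(a,b)$.
\end{enumerate}
An edge is \textbf{slack} if its inequality is strict.
\end{definition}

\begin{lemma}
\label{lem:levels}
A matching is popular if and only if it has a level function. An edge that is
slack for some level function of some matching lies in no popular matching.
\end{lemma}

\begin{proof}
Let $\ell$ be a level function for $M$. Put $\alpha_a=1-2\ell(a)$ for men and
$\alpha_b=2\ell(b)-1$ for women. Then, for all edges $(a,b)$ and vertices
$u$,
\begin{equation}
\label{eq:dual}
 \alpha_a+\alpha_b\ge 2w_M(a,b),\qquad \alpha_u\ge\lambda_u,\qquad
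 \textstyle\sum_v\alpha_v=0 .
\end{equation}
By \eqref{eq:delta}, $\Delta(N,M)\le 0$ for every $N$, and the inequality is
strict if $N$ contains a slack edge. So $M$ is popular, and such an $N$ is
not.

Conversely, let $M$ be popular. The maximum of \eqref{eq:delta} over all $N$
is $0$, so linear programming duality for bipartite matching gives a solution
$\alpha$ of \eqref{eq:dual}. Summing over the edges and the unmatched
vertices of $M$ shows that $\alpha_a+\alpha_b=0$ on $M$, and that
$\alpha_u=0$ for unmatched $u$. Since $\alpha\ge-1$, we have
$|\alpha_u|\le1$ for all $u$. Reversing the substitution gives a level
function. \qed
\end{proof}

The next lemma allows us to design sparse instances and to complete their
lists afterwards.

\begin{lemma}
\label{lem:complete}
Suppose that $G$ has a perfect stable matching. Obtain $\widehat G$ by adding
all missing edges at the ends of the lists, in any order. Then every popular
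matching of $G$ is perfect, and $G$ and $\widehat G$ have the same popular
matchings and the same stable matchings.
\end{lemma}

\begin{proof}
With respect to a perfect matching of $G$, every new edge has weight $-1$,
so its inequality holds for all levels in $[0,1]$. Hence a perfect matching
of $G$ is popular, or stable, in $G$ exactly when it is so in $\widehat G$.

Let $S$ be a perfect stable matching of $G$, and let $N$ be popular in $G$ or
in $\widehat G$. We have $\Delta(N,S)\ge0$, while no term of \eqref{eq:delta}
is positive for $M=S$. So every term is zero, which means that $N$ is perfect
and has no new edge. This applies in particular to every stable matching $N$.
\qed
\end{proof}

\subsection{Hardness of Counting}
\label{sec:hard}

Our instances are built from three kinds of gadgets. A \textit{state} of a
gadget is one of its perfect matchings.

\begin{itemize}
\item A \textit{relay} is a single edge $(s,t)$. It has one state.
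\item A \textit{switch} has men $x,y$ and women $p,q$. Both men have the list
$[p,q]$ and both women have the list $[x,y]$. Its states are
$\{(x,p),(y,q)\}$, called \textit{straight}, and $\{(x,q),(y,p)\}$, called
\textit{flipped}.
\item A \textit{coupler} consists of two switches, its \textit{halves},
joined by two edges $(y,p')$ and $(y',p)$. Its lists are
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
 x:[p,q] & y:[p',p,q] & p:[x,y,y'] & q:[x,y]\\[1mm]
 x':[p',q'] & y':[p,p',q'] & p':[x',y',y] & q':[x',y'].
\end{array}
\]
A perfect matching uses both joining edges or neither. So a coupler has five
states: the four combinations of states of its halves, and the
\textit{crossed} state $\{(x,q),(x',q'),(y,p'),(y',p)\}$.
\end{itemize}

The men $x$ and $x'$ are the \textit{ports} of the coupler. A port is
\textit{raised} if its own half is straight and the other half is flipped.
Each port is raised in exactly one state, and the other three states raise
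neither port. We now determine the level functions of each gadget on its own.

\begin{enumerate}
\item[$\rhd$]
\textit{Property 1:} The level functions of a straight switch are the
constant ones. A flipped switch has exactly one level function, namely
$\ell(x)=\ell(q)=0$ and $\ell(y)=\ell(p)=1$.\\
\textit{Proof.} In the straight state $(x,q)$ and $(y,p)$ have weight $0$, so
the conditions read $\ell(x)\le\ell(q)=\ell(y)\le\ell(p)=\ell(x)$. In the
flipped state $(x,p)$ has weight $1$, which forces the stated levels. The
remaining edge $(y,q)$ has weight $-1$. \qed \vspace{2mm}

\item[$\rhd$]
\textit{Property 2:} A raised port has level $1$ in every level function of
its coupler.\\
\textit{Proof.} Say $x$ is raised. The other half is flipped, so
$\ell(y')=1$. The edge $(y',p)$ is first for $y'$ and last for $p$, so it has
weight $0$. Hence $\ell(x)=\ell(p)\ge\ell(y')=1$. \qed \vspace{2mm}

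\item[$\rhd$]
\textit{Property 3:} Every state of a coupler has a level function in which
each port that is not raised has level $0$.\\
\textit{Proof.} In the four uncrossed states both joining edges have weight
$0$. If both halves are straight, put all vertices at level $0$. In the other
three uncrossed states, give each flipped half the levels of Property~1, and
put a straight half at level $1$. The four ends of the joining edges are then
at level $1$, so all conditions hold.

In the crossed state put $x,q,x',q'$ at level $0$ and $y,p,y',p'$ at level
$1$. The edges $(x,p)$, $(y,p)$ and $(y,q)$ have weights $1$, $0$ and $-1$,
so their conditions hold with equality. The same is true of their primed
copies. \qed
\end{enumerate}

Gadgets are connected by \textit{links}. A link is an edge from a man of one
gadget to a woman of another. The man ranks it below all neighbours in his
own gadget, and the woman ranks it above all neighbours in hers. Two links at
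the same vertex are ordered arbitrarily. If both ends of a link $(a,b)$ are
matched inside their gadgets, the link has weight $0$, and its condition is
$\ell(a)\le\ell(b)$.

Let $F=(V,E_F)$ be a loopless multigraph with $m$ edges and no isolated
vertices, and let $d_u$ be the degree of $u\in V$. Given positive integers
$k$ and $r_u$ for $u\in V$, we construct an instance $G_F$.
\begin{itemize}
\item[---] For each edge $uv$ of $F$ take $k$ couplers. In each of them,
assign one port to $u$ and the other to $v$.
\item[---] For each $u\in V$ take $r_u$ further switches, called the
\textit{switches of $u$}, and a sequence of $kd_u+r_u$ relays. Link the man
of each relay to the woman of the next.
\item[---] For $1\le i\le kd_u$, link the $i$th port assigned to $u$ to the
woman of the $i$th relay of $u$.
\item[---] For $1\le j\le r_u$, link the man of relay $kd_u+j$ of $u$ to the
woman $q$ of the $j$th switch of $u$.
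\end{itemize}
Every list in $G_F$ has length at most three.

\begin{lemma}
\label{lem:count}
The instance $G_F$ has exactly one stable matching, and this matching is
perfect. Moreover,
\begin{equation}
\label{eq:count}
 \pop(G_F)=\sum_{h\in\{0,1\}^V}\ \prod_{u\in V}(2^{r_u}-1)^{1-h_u}
 \prod_{uv\in E_F}(3+h_u+h_v)^k .
\end{equation}
The summand for $h$ counts the popular matchings in which $h_u=1$ exactly
when all switches of $u$ are straight.
\end{lemma}

\begin{proof}
Order the gadgets so that every link goes from a man of an earlier gadget to
a woman of a later one: couplers, then relays in sequence, then switches. The
women of the first gadget have no outside neighbours, so in a perfect
matching they take all of its men. By induction, no perfect matching uses a
link. The perfect matchings of $G_F$ are therefore the choices of one state
for each gadget.

If all switches, including the halves of couplers, are straight, then no edge
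has weight $1$, and we have a perfect stable matching. By
Lemma~\ref{lem:complete}, all popular matchings are perfect, and hence so are
all stable matchings. Every other perfect matching omits an edge $(x,p)$ or
$(x',p')$ whose ends rank each other first. So the stable matching is unique.

Let $M$ be a perfect matching, and define $h$ from $M$ as in the statement.
We claim that $M$ is popular if and only if $h_u=1$ for every $u$ to which a
raised port is assigned.

Suppose that $M$ has a level function and that a port of $u$ is raised. By
Property~2 this port has level $1$. Levels do not decrease along links, so
the woman $q$ of every switch of $u$ has level $1$. By Property~1 all these
switches are straight.

Conversely, suppose that the condition holds. Give the couplers the levels of
Property~3, and put all relays of $u$ at level $h_u$. Put each straight
switch of $u$ at level $1$, and give each flipped one the levels of
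Property~1. Every port of $u$ now has level at most $h_u$, and the woman $q$
of every switch of $u$ has level at least $h_u$. So the conditions of all
links hold, and the claim follows from Lemma~\ref{lem:levels}.

Now fix $h$. The switches of $u$ can be set in one way if $h_u=1$, and in
$2^{r_u}-1$ ways if $h_u=0$. A coupler of the edge $uv$ has three states that
are always allowed, one more if $h_u=1$, and one more if $h_v=1$. These
choices are independent, which gives \eqref{eq:count}. \qed
\end{proof}

The factor $3+h_u+h_v$ is antiferromagnetic, because $3\cdot5<4\cdot4$. Let
$\cut(h)$ be the number of edges $uv$ with $h_u\ne h_v$, and let $\mc(F)$ be
its maximum over $h$. We use the following form of the PCP theorem. It
combines the quasi-linear PCP of Dinur \cite{Din07} with the linear-size
reduction to maximum cut of \cite{PY91}.

\begin{lemma}
\label{lem:pcp}
There are a constant $\gamma>0$ and a polynomial-time algorithm that maps a
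3-CNF formula of size $L$ to an integer $c$ and a loopless multigraph $F$,
with $m\le L\log^{O(1)}L$ edges and no isolated vertices, as follows. If the
formula is satisfiable, then $\mc(F)\ge c$. Otherwise
$\mc(F)\le c-\gamma m$.
\end{lemma}

The \textit{randomized exponential time hypothesis} (rETH) implies that no
bounded-error algorithm decides satisfiability of such formulas in time
$2^{o(L)}$.

\begin{theorem}
\label{thm:main}
There is a constant $\varepsilon>0$ for which the following statements hold
on MC instances with exactly one stable matching.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate $\pop(G)$ within a factor
$2^{\varepsilon n}$. In particular, there is no FPRAS unless
$\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] Under rETH, no randomized algorithm achieves this factor in time
$\exp(n^{1-\delta})$ for any fixed $\delta>0$.
\item[(iii)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm
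samples popular matchings within total variation distance $1/2$ of the
uniform distribution.
\end{enumerate}
They also hold on instances whose lists have length at most three and whose
only stable matching is perfect.
\end{theorem}

\begin{proof}
Let $\beta=4/\sqrt{15}>1$, and fix an even integer $k$ with
$\beta^{k\gamma}\ge2^7$. Take $(F,c)$ from Lemma~\ref{lem:pcp}. Let $r_u$ be
the least positive integer for which
\[
 \theta_u:=(2^{r_u}-1)(3/5)^{kd_u/2}\ge1 .
\]
Then $2\le r_u\le 2kd_u$. Also $\theta_u<3$, since $2^r-1\le3(2^{r-1}-1)$ for
$r\ge2$. The number of men in $G_F$ is
\[
 n=4km+\sum_{u\in V}(kd_u+3r_u)\le18km .
\]
By Lemmas~\ref{lem:complete} and~\ref{lem:count}, the instance $G_F$ and its
completion have the same popular matchings and the same unique stable
matching. So it is enough to consider $G_F$.

Checking the three values of $h_u+h_v$ gives
\[
 3+h_u+h_v=5\,(3/5)^{(1-h_u)/2}\,(3/5)^{(1-h_v)/2}\,\beta^{|h_u-h_v|}.
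\]
Hence \eqref{eq:count} becomes
\[
 \pop(G_F)=5^{km}\sum_{h\in\{0,1\}^V}\beta^{k\cut(h)}
 \prod_{u\in V}\theta_u^{1-h_u}.
\]
Put $W=5^{km}\beta^{kc}$, a rational number. If the formula is satisfiable,
then $\pop(G_F)\ge W$. Next,
\[
 \sum_h\prod_u\theta_u^{1-h_u}=\prod_u(1+\theta_u)\le4^{|V|}\le2^{4m}.
\]
So the vectors $h$ with $\cut(h)\le c-\gamma m$ contribute at most
$W\beta^{-k\gamma m}2^{4m}\le2^{-3m}W$ in total. In particular,
$\pop(G_F)\le2^{-3m}W$ if the formula is unsatisfiable.

Let $\varepsilon=1/(18k)$, so that $2^{\varepsilon n}\le2^m$. An estimate
within this factor is at least $2^{-m}W$ in the first case and at most
$2^{-2m}W$ in the second. This proves (i). It also proves (ii), because
$n\le L\log^{O(1)}L$.

For (iii), draw a sample, read off $h$, and accept if
$\cut(h)>c-\gamma m$. An unsatisfiable formula is never accepted. A
satisfiable one is accepted with probability at least
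$1-2^{-3m}-1/2\ge3/8$. \qed
\end{proof}

\subsection{Reduction to Counting Stable Matchings}
\label{sec:square}

In this subsection $G$ is any marriage instance, and we count its dominant
matchings. If $G$ has a perfect stable matching, as it does in MC, then these
are all of its popular matchings by Lemma~\ref{lem:complete}.

We recall the instance $G'$ of Cseh and Kavitha. Each man $a$ is replaced by
two men $a^0,a^1$ and a new woman $a^*$. The list of $a^0$ is the list of $a$
followed by $a^*$. The list of $a^1$ is $a^*$ followed by the list of $a$.
The list of $a^*$ is $[a^0,a^1]$. A woman $b\in\B$ ranks first the copies
$a^1$ of her neighbours and then the copies $a^0$, each group in her original
order. In a stable matching $S$ of $G'$ the woman $a^*$ is matched, since she
is the first choice of $a^1$. So deleting the new women and identifying the
two copies of each man gives a matching $\pi(S)$ of $G$.

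\begin{lemma}[\cite{CK18}]
\label{lem:CK}
The map $\pi$ takes the stable matchings of $G'$ onto the dominant matchings
of $G$.
\end{lemma}

An MC instance has $2^{O(n)}$ stable matchings \cite{KOW18}. If $G$ is an MC
instance, the stable matchings of $G'$ are perfect, so
Lemmas~\ref{lem:complete} and~\ref{lem:CK} give $1\le\pop(G)\le2^{O(n)}$.
The factor in Theorem~\ref{thm:main} is thus optimal up to the value of
$\varepsilon$.

The number $\stab(G')$ can be a very poor estimate of $\dom(G)$. If $G$
consists of $n$ disjoint edges, the two numbers are $2^n$ and $1$. We correct
this by deleting some rotations of $G'$. For a poset $\PP$, let $\ds(\PP)$ be
its number of down-sets. The following facts are standard
\cite{IL86,GI89}.

\begin{lemma}
\label{lem:rotations}
For every marriage instance one can compute in polynomial time a poset $\R$,
with at most as many elements as the instance has edges, whose down-sets $D$
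correspond bijectively to the stable matchings $S_D$. The elements of $\R$,
called rotations, are cycles whose edges are alternately ``old'' and ``new''.
They have the following properties.
\begin{enumerate}
\item[(a)] If $\rho\notin D$ and $D\cup\{\rho\}$ is also a down-set, then
$S_{D\cup\{\rho\}}$ arises from $S_D$ by replacing the old edges of $\rho$
with the new ones. Every man on $\rho$ gets a worse partner.
\item[(b)] No edge is old in two rotations, and rotations with a common
vertex are comparable.
\item[(c)] Of his partners in $S_D$ and $S_{D'}$, each man gets the better in
$S_{D\cap D'}$ and the worse in $S_{D\cup D'}$.
\end{enumerate}
Conversely, from a poset $\PP$ one can construct in polynomial time a
marriage instance with exactly $\ds(\PP)$ stable matchings.
\end{lemma}

Let $\R$ be the rotation poset of $G'$. Adding a rotation $\rho$ to $D$
changes the incidence vector of $\pi(S_D)$ by a vector
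$\partial_\rho\in\{-1,0,1\}^E$ that depends only on $\rho$. Call $\rho$
\textit{active} if $\partial_\rho\ne0$, and put
$\out(\rho)=\{e\in E:\partial_\rho(e)=-1\}$. A rotation does not change which
women are matched, so the entries of $\partial_\rho$ sum to zero. Hence
$\out(\rho)$ is nonempty for active $\rho$. Let $\PP$ be the set of active
rotations, with the order induced from $\R$.

\begin{lemma}
\label{lem:fibre}
Let $M$ be a dominant matching. Among the down-sets $D$ of $\R$ with
$\pi(S_D)=M$ there are a least one, $D_0(M)$, and a greatest one, $D_1(M)$.
The sets $\out(\rho)$, for $\rho\in D_1(M)\setminus D_0(M)$, are pairwise
disjoint.
\end{lemma}

\begin{proof}
Let $S$ be stable with $\pi(S)=M$. If $a$ is unmatched in $M$, then stability
forces $(a^0,a^*)\in S$, and $a^1$ is unmatched. If $a$ is matched, then $S$
contains either
\[
 \{(a^0,M(a)),\,(a^1,a^*)\}\qquad\text{or}\qquad
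 \{(a^0,a^*),\,(a^1,M(a))\},
\]
and both copies of $a$ prefer the first option. By
Lemma~\ref{lem:rotations}(c), the down-sets in question are closed under
intersection and union. This gives $D_0=D_0(M)$ and $D_1=D_1(M)$.

Suppose that $(a,b)\in\out(\rho)\cap\out(\rho')$ for distinct
$\rho,\rho'\in D_1\setminus D_0$. By Lemma~\ref{lem:rotations}(b), one of the
two rotations has the old edge $(a^0,b)$ and the other has the old edge
$(a^1,b)$. Pass from $D_0$ to $D_1$ one rotation at a time. Men only move
down their lists, and the copies of $a$ do move. So $a$ is matched in $M$,
with the first option in $S_{D_0}$ and the second in $S_{D_1}$. The man $a^0$
starts at $M(a)$ and has the partner $b$ at some time, so $b$ is no better
than $M(a)$. The man $a^1$ leaves $b$ and ends at $M(a)$, so $b$ is strictly
better than $M(a)$. This is a contradiction. \qed
\end{proof}

\begin{theorem}
\label{thm:square}
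For every marriage instance $G$, the poset $\PP$ has $O(n^2)$ elements, is
computable in polynomial time, and satisfies
\[
 \dom(G)\le\ds(\PP)\le\dom(G)^2 .
\]
In particular, from an MC instance $G$ one can construct in polynomial time
an instance $G^*$ with $\pop(G)\le\stab(G^*)\le\pop(G)^2$.
\end{theorem}

\begin{proof}
The down-sets of $\PP$ are exactly the sets $D\cap\PP$, where $D$ is a
down-set of $\R$. The incidence vector of $\pi(S_D)$ is that of
$\pi(S_\emptyset)$ plus $\sum_{\rho\in D\cap\PP}\partial_\rho$. So $\pi(S_D)$
depends only on $I=D\cap\PP$, and we denote it by $M_I$. By
Lemma~\ref{lem:CK}, the map $I\mapsto M_I$ is onto the dominant matchings.
This proves the first inequality.

For the second, we encode each down-set $I$ of $\PP$ by two dominant
matchings. Put $M=M_I$. Then $D_0(M)\cap\PP\subseteq I\subseteq D_1(M)$. Let
$J$ be the set of maximal elements of $I$ that are not in $D_0(M)$. The set
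$I\setminus J$ is a down-set, and we put $M'=M_{I\setminus J}$. We show that
the pair $(M,M')$ determines $I$.

The set $J$ is an antichain, so no two of its rotations share a woman. The
vectors $\partial_\rho$ with $\rho\in J$ therefore have disjoint supports,
and
\[
 M'\setminus M=\bigcup_{\rho\in J}\out(\rho).
\]
Now $J$ is contained in $\PP\cap(D_1(M)\setminus D_0(M))$, a set that depends
only on $M$. On this set the sets $\out(\rho)$ are nonempty, and they are
pairwise disjoint by Lemma~\ref{lem:fibre}. Hence $(M,M')$ determines $J$.

Finally, an element of $I\setminus D_0(M)$ lies below or equals a maximal
element of $I$. That element is outside the down-set $D_0(M)$ too, so it
belongs to $J$. Thus $I$ is the union of $D_0(M)\cap\PP$ and the down-set of
$\PP$ generated by $J$, and the encoding is injective. The remaining
assertions follow from Lemmas~\ref{lem:complete} and~\ref{lem:rotations}.
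\qed
\end{proof}

To turn this into an algorithm we use the following result of Liu and Yin.

\begin{lemma}[\cite{LY26}]
\label{lem:LY}
Let $f$ be a positive, efficiently evaluable function on the subsets of an
$r$-element set, with $f(X\cup Y)f(X\cap Y)\ge f(X)f(Y)$ for all $X,Y$. Then
$\sum_Xf(X)$ can be approximated to any fixed relative accuracy by a
randomized algorithm in time $\exp(\widetilde O(r^{1/3}))$.
\end{lemma}

For a poset with $r$ elements, let $g(X)$ be the number of pairs $\rho<\rho'$
with $\rho'\in X$ and $\rho\notin X$. This is a directed cut function, and so
it is submodular. Lemma~\ref{lem:LY} therefore applies to
$f(X)=2^{-(r+2)g(X)}$, whose sum exceeds the number of down-sets by at most
$1/4$. So the number of down-sets can be approximated within a factor $2$ in
time $\exp(\widetilde O(r^{1/3}))$.

\begin{corollary}
\label{cor:log}
For an MC instance $G$, the number $\log\pop(G)$ can be approximated within a
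factor $O(\log n)$ in deterministic polynomial time. A number between
$\pop(G)/2$ and $2\pop(G)^2$ can be computed by a bounded-error algorithm in
time $\exp(\widetilde O(n^{2/3}))$. The same holds for $\dom(G)$ in every
marriage instance.
\end{corollary}

\begin{proof}
The largest size $\omega$ of an antichain of $\PP$ is computable in
polynomial time. Down-sets correspond to antichains, so
$2^\omega\le\ds(\PP)\le(|\PP|+1)^\omega$. Theorem~\ref{thm:square} now gives
$\omega/2\le\log_2\dom(G)\le\omega\log_2(|\PP|+1)$. For the second assertion,
approximate $\ds(\PP)$ within a factor $2$. \qed
\end{proof}

Applying Lemma~\ref{lem:LY} to the rotation poset of $G$ itself, and
comparing with Theorem~\ref{thm:main}(ii), we obtain the separation.

\begin{corollary}
\label{cor:separation}
On MC instances, $\stab(G)$ can be approximated within a factor $2$ in
randomized time $\exp(\widetilde O(n^{2/3}))$. Under rETH, $\pop(G)$ cannot
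be approximated even within a factor $2^{\varepsilon n}$ in time
$\exp(n^{1-\delta})$, for any fixed $\delta>0$.
\end{corollary}

\section{Counting in Marriage problem with Incomplete lists}
\label{sec:MI}

When the lists are incomplete, a popular matching may leave vertices
unmatched, and these have level $1/2$. We use this third level to show that
the polynomial-time estimate of Corollary~\ref{cor:log} does not extend to
$\pop(G)$ unless $\mathrm{P}=\mathrm{NP}$.

We reduce from an auxiliary problem. A \textit{system} $\Phi$ consists of
Boolean variables $z_1,\dots,z_\nu$ and a list of $\tau\ge1$ \textit{terms},
each a conjunction of literals. Terms may be repeated, empty or
contradictory. Put $|\Phi|=\nu+\tau$. Let $\sat(\sigma)$ be the number of
terms satisfied by $\sigma\in\{0,1\}^\nu$, and define
\[
 Z(\Phi)=\sum_{\sigma\in\{0,1\}^\nu}2^{\sat(\sigma)}.
\]
Thus $Z(\Phi)$ counts the pairs consisting of a truth assignment and a set of
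terms that it satisfies.

\begin{lemma}
\label{lem:systems}
For every fixed $0<\delta<1/2$, it is NP-hard to distinguish
$\log_2Z(\Phi)\le|\Phi|^\delta$ from $\log_2Z(\Phi)\ge|\Phi|^{1-\delta}$.
\end{lemma}

\begin{proof}
By \cite{Has99,Zuc07}, it is NP-hard to distinguish whether the independence
number $\alpha$ of a graph on $r$ vertices is at most $r^{\delta/2}$ or at
least $r^{1-\delta/2}$. Take a variable for each edge. Give its positive
literal to one end and its negative literal to the other. Let $T_u$ be the
conjunction of the literals given to the vertex $u$. For every $\sigma$, the
set $U(\sigma)=\{u:\sigma\text{ satisfies }T_u\}$ is independent, and every
independent set is contained in some $U(\sigma)$.

Fix an integer $j\ge4/\delta$. Let $\Phi$ have the term
$T_{u_1}\wedge\dots\wedge T_{u_j}$ for each $j$-tuple of vertices. Then
$\sat(\sigma)=|U(\sigma)|^j$, and so
\[
 \alpha^j\le\log_2Z(\Phi)\le\alpha^j+r^2,\qquad r^j\le|\Phi|\le2r^j .
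\]
In the first case $\log_2Z(\Phi)\le2r^{j\delta/2}$, and in the second
$\log_2Z(\Phi)\ge r^{j(1-\delta/2)}$. For large $r$ these imply the stated
bounds. \qed
\end{proof}

From $\Phi$ we construct an instance $G_\Phi$ with $n=4\nu+2\tau$ men and as
many women. It has the following gadgets.
\begin{itemize}
\item For each variable $z_i$ there is a \textit{square} $Q_i$, with men
$c_i,c_i'$, women $d_i,d_i'$ and lists
\[
 c_i:[d_i,d_i'],\qquad c_i':[d_i',d_i],\qquad
 d_i:[c_i',c_i],\qquad d_i':[c_i,c_i'].
\]
Its matching $\{(c_i,d_i),(c_i',d_i')\}$ stands for $\sigma_i=0$, and its
other perfect matching stands for $\sigma_i=1$.
\item For each variable there are two relays, $R_i^-=(s_i^-,t_i^-)$ and
$R_i^+=(s_i^+,t_i^+)$.
\item For each term $T$ there is a switch on $x_T,y_T,p_T,q_T$ from which the
edge $(y_T,q_T)$ has been deleted. This path has two maximal matchings. We
say that $T$ is \textit{off} in $\{(x_T,p_T)\}$ and \textit{on} in
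$\{(x_T,q_T),(y_T,p_T)\}$.
\end{itemize}
A matching of $G_\Phi$ is \textit{standard} if it is a union of maximal
matchings of the gadgets. It is specified by $\sigma$ and by the set of terms
that are on.

The gadgets are joined by the \textit{connecting edges} in the table below.
``First'' and ``last'' mean before and after all neighbours in the vertex's
own gadget, and the remaining order is arbitrary. The final column is the
weight with respect to a standard matching. Only the vertices $y_T$ and $q_T$
can be unmatched in such a matching. They rank their connecting edges first,
so they vote $+1$ for these edges whether they are matched or not.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lllll}
\hline
Edge & Present for & Man ranks it & Woman ranks it & Weight\\
\hline
$(x_T,d_i)$   & all $T,i$       & last  & first & $0$\\
$(c_i,p_T)$   & all $T,i$       & last  & first & $0$\\
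$(c_i,t_i^-)$ & all $i$         & between $d_i,d_i'$ & last & $\sigma_i-1$\\
$(s_i^-,q_T)$ & $\neg z_i\in T$ & last  & first & $0$\\
$(y_T,t_i^+)$ & $z_i\in T$      & first & last  & $0$\\
$(s_i^+,d_i)$ & all $i$         & last  & between $c_i',c_i$ & $-\sigma_i$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:incomplete}
$Z(\Phi)\le\pop(G_\Phi)\le2Z(\Phi)$.
\end{lemma}

\begin{proof}
We first describe the level functions of a standard matching. The two unused
edges of a square have weight $0$, so the conditions inside $Q_i$ say that
its four vertices have a common level $\ell(Q_i)$. Each relay has a common
level too. If $T$ is off, then $y_T$ and $q_T$ are unmatched, and the edges
$(y_T,p_T)$ and $(x_T,q_T)$ have weight $0$. So all four vertices have level
$1/2$. If $T$ is on, then $(x_T,p_T)$ has weight $1$, so
$\ell(x_T)=\ell(q_T)=0$ and $\ell(y_T)=\ell(p_T)=1$. The remaining conditions
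come from the six rows of the table:
\begin{align}
 \ell(x_T)&\le\ell(Q_i)\le\ell(p_T),\label{eq:pin}\\
 \ell(Q_i)+\sigma_i-1&\le\ell(R_i^-)\le\ell(q_T),\label{eq:neg}\\
 \ell(y_T)&\le\ell(R_i^+)\le\ell(Q_i)+\sigma_i.\label{eq:pos}
\end{align}
Each inequality is imposed when its edge is present.

As in \cite{FKPZ19}, we exclude the connecting edges by making them slack.
Each of the following rows, applied to all $T$ and $i$, gives a standard
matching together with a level function.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{cccccl}
\hline
Terms & $\sigma_i$ & $\ell(Q_i)$ & $\ell(R_i^-)$ & $\ell(R_i^+)$
      & Strict inequalities\\
\hline
on  & $0$ & $1$   & $0$   & $1$   & left one in \eqref{eq:pin}\\
on  & $1$ & $0$   & $0$   & $1$   & right one in \eqref{eq:pin}\\
off & $0$ & $1/2$ & $0$   & $1/2$ & both in \eqref{eq:neg}\\
off & $1$ & $1/2$ & $1/2$ & $1$   & both in \eqref{eq:pos}\\
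\hline
\end{tabular}
\end{center}
By Lemma~\ref{lem:levels}, no popular matching uses a connecting edge.
Popular matchings are maximal, so they are all standard.

Suppose that $\sigma$ satisfies every term that is on. Then the levels
$\ell(Q_i)=1/2$, $\ell(R_i^-)=\sigma_i/2$ and $\ell(R_i^+)=(1+\sigma_i)/2$
satisfy \eqref{eq:pin}--\eqref{eq:pos}. This gives $Z(\Phi)$ popular
matchings.

Conversely, take a popular matching in which some term is off. By
\eqref{eq:pin}, $\ell(Q_i)=1/2$ for every $i$. Let $T$ be on. If
$\neg z_i\in T$, then \eqref{eq:neg} gives $\sigma_i-1/2\le0$, so
$\sigma_i=0$. If $z_i\in T$, then \eqref{eq:pos} gives $1\le1/2+\sigma_i$, so
$\sigma_i=1$. Hence $\sigma$ satisfies $T$, and the matching has already been
counted. There remain at most $2^\nu\le Z(\Phi)$ popular matchings, in which
every term is on. \qed
\end{proof}

Since $|\Phi|\le n\le4|\Phi|$, Lemma~\ref{lem:incomplete} and
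Lemma~\ref{lem:systems}, the latter with $\delta/2$ in place of $\delta$,
give the following.

\begin{theorem}
\label{thm:incomplete}
For every fixed $0<\delta<1/2$, it is NP-hard to distinguish MI instances
with at most $2^{n^\delta}$ popular matchings from those with at least
$2^{n^{1-\delta}}$.
\end{theorem}

\section{Counting in Popular Assignment problem}
\label{sec:PA}

We now return to house allocation. A PA instance has $n$ agents and $n$
houses, and each agent ranks some of the houses strictly. An
\textit{assignment} is a perfect matching. Only agents vote, so for two
assignments $M$ and $N$ we have $\Delta(N,M)=\sum_a\vote_a(N(a))$, with votes
taken relative to $M$. An assignment $M$ is \textit{popular} if
$\Delta(N,M)\le0$ for every assignment $N$.

We use the easy direction of the characterization in \cite{KKMSS22}. Suppose
that a function $\ell$ on the houses satisfies
\begin{equation}
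\label{eq:house}
 \ell(h)-\ell(M(a))\ge\vote_a(h)\qquad\text{for every edge }(a,h).
\end{equation}
Summed over the edges of an assignment $N$, the left sides give $0$. Hence
$M$ is popular, and an edge for which \eqref{eq:house} is strict lies in no
popular assignment.

Given a system $\Phi$, we construct an instance $I_\Phi$ with $n=2|\Phi|+1$.
It has one house $o$, houses $h_i,h_i'$ for each variable, and houses
$g_T,g_T'$ for each term. The agents and their lists are as follows.
\begin{itemize}
\item[---] One agent $a$ has the list $[h_1,\dots,h_\nu,o]$.
\item[---] For each variable $z_i$ and each $j\in\{0,1\}$, an agent $a_{i,j}$
ranks $h_i$ first and $h_i'$ second. These are followed, in any order, by the
houses $g_T$ of the terms $T$ that contain a literal made false by $z_i=j$.
\item[---] For each term $T$, an agent $e_T$ has the list $[o,g_T,g_T']$, and
an agent $e_T'$ has the list $[g_T,g_T']$.
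\end{itemize}
Call an assignment \textit{standard} if $a$ gets $o$, the agents
$a_{i,0},a_{i,1}$ share $h_i,h_i'$, and the agents $e_T,e_T'$ share
$g_T,g_T'$. In such an assignment, let $\sigma_i=j$ if $a_{i,j}$ gets $h_i$.
Say that $T$ is \textit{on} if $e_T$ gets $g_T$, and \textit{off} otherwise.

\begin{lemma}
\label{lem:assignment}
The popular assignments of $I_\Phi$ are the standard assignments in which
$\sigma$ satisfies every term that is on. Their number is $Z(\Phi)$.
\end{lemma}

\begin{proof}
Take an assignment of this form. Put $\ell(o)=\ell(h_i')=0$ and
$\ell(h_i)=1$. Put $\ell(g_T)=-1$ if $T$ is on and $\ell(g_T)=0$ if $T$ is
off, and let $\ell(g_T')=\ell(g_T)-1$.

Condition \eqref{eq:house} holds with equality for the agent $a$, and for the
edges between each pair of agents and the two houses that they share. The
agent $e_T$ holds a house of level $-1$ in either case, so the condition
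holds for $(e_T,o)$. It remains to check the edges $(a_{i,j},g_T)$, on which
the vote is $-1$. If $\sigma_i=j$, then $T$ is not satisfied and so is off,
and the left side is $0-1=-1$. If $\sigma_i\ne j$, the left side is
$\ell(g_T)\ge-1$. So the assignment is popular.

If we choose $\sigma_i\ne j$ and turn all terms off, the inequality for
$(a_{i,j},g_T)$ is strict. So no popular assignment uses such an edge. In a
popular assignment, the agents $a_{i,j}$ therefore occupy all the houses
$h_i,h_i'$. Then $a$ gets $o$, and the assignment is standard.

Finally, suppose that in a standard assignment a term $T$ is on and contains
a literal made false by $\sigma_i=j$. Move $a$ to $h_i$, $a_{i,j}$ to $g_T$,
and $e_T$ to $o$. Two agents gain and one loses, so the assignment is not
popular. \qed
\end{proof}

\begin{theorem}
\label{thm:assignment}
For PA instances with strict, possibly incomplete lists, the following hold.
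\begin{enumerate}
\item[(i)] For every fixed $0<\delta<1/2$, it is NP-hard to distinguish at
most $2^{n^\delta}$ popular assignments from at least $2^{n^{1-\delta}}$.
\item[(ii)] For some $\varepsilon>0$, it is NP-hard to approximate the number
of popular assignments within a factor $2^{\varepsilon n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:assignment} and from
Lemma~\ref{lem:systems} with $\delta/2$ in place of $\delta$.

For (ii), take $(F,c)$ from Lemma~\ref{lem:pcp} and fix an integer
$k\ge5/\gamma$. Let $\Phi$ have a variable for each vertex of $F$. For each
edge $uv$, include $k$ copies of each of the terms $z_u\wedge\neg z_v$ and
$\neg z_u\wedge z_v$. Then $\sat(\sigma)=k\cut(\sigma)$, $\nu\le2m$ and
$n\le9km$. If the formula is satisfiable, then $Z(\Phi)\ge2^{kc}$. Otherwise
$Z(\Phi)\le2^{2m+k(c-\gamma m)}\le2^{kc-3m}$. So we may take
$\varepsilon=1/(9k)$. \qed
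\end{proof}

\medskip\noindent
\textit{Conclusions:}
With complete lists, the number of popular matchings is determined up to a
square by a count of stable matchings, yet it is NP-hard to approximate
within a factor $2^{\varepsilon n}$. We do not know the best ratio within
which its logarithm can be approximated in subexponential time. We also leave
open whether the gap of Theorem~\ref{thm:incomplete} holds for lists of
bounded length.

\end{document}
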